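\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{The Computational Limits of Model Switching in Federated Fine-Tuning with Strongly Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model switching serves $K$ heterogeneous devices with a small bank of adaptation modules, from which each device selects one. We study how closely an efficient algorithm can approach the risk gap of the best $N$ modules when the losses are smooth and strongly convex with condition number $\kappa$. First, we determine the tradeoff between accuracy, time and bank size for quadratic losses and fixed $\kappa$. With $\beta N$ modules and running time of degree $t$ in the input size, where $t$ exceeds an absolute constant, the approximation ratio $1+O(\kappa/t+\kappa e^{-\beta})$ is achievable. Under the randomized Gap-Exponential Time Hypothesis, the term $\kappa/t$ is necessary up to a constant, and the term $\kappa e^{-\beta}$ up to a polynomial in $\beta$. Hence the best polynomial-time ratio with $N$ modules is $\Theta(\kappa)$, and a constant ratio takes $(1+o(1))N\ln\kappa$ modules. Second, for piecewise quadratic losses with $\kappa\le K^\delta$ and any fixed $\delta>0$, no polynomial-time algorithm comes within a polylogarithmic factor of the best \emph{two} modules, even if it outputs $K^{1-\delta}$ modules, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Finally, if devices may merge modules linearly, then $O(N\kappa/\varepsilon^2)$ modules achieve ratio $1+\varepsilon$, and they are found by solving polynomially many convex programs.
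\end{abstract}

\section{Introduction}
Low-rank adaptation (LoRA) \cite{lora} allows one frozen foundation model to carry many small task-specific modules. This suits the network edge, where devices hold very different data and a single shared module may serve few of them well. In \cite{source}, Wang et al.\ propose that a base station maintain $N$ modules and that devices switch among them during federated fine-tuning. For smooth and strongly convex losses, they bound the gap between the inference risk and the risk of each device's own optimal model. They then give a polynomial-time algorithm that chooses subscriptions and radio resources so as to reduce this bound.

The bound is not compared with the gap of the best $N$ modules. It therefore remains open how much of the benefit of switching an efficient algorithm can collect. Related work has mostly analyzed particular algorithms. In \cite{mansour}, the objective in which every client takes its best model is introduced, with generalization bounds and an alternating method. In \cite{ifca}, such a method is shown to converge for separated clusters and a good initialization. In \cite{ding}, an extension of $k$-means++ is shown to have approximation ratio $O(\kappa^2\log N)$, where $\kappa$ is the condition number, and this order is tight for that procedure. A related initialization is studied in \cite{bose}. In \cite{smc}, global and local solvers are developed, and in \cite{few} the gap is bounded by a heterogeneity term plus a statistical term.

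Less is known about the problem itself. For $\kappa=1$ it is Euclidean $k$-means, which has a constant-factor approximation \cite{kmeans} and is APX-hard \cite{awasthi}. Running $k$-means on the local optima immediately gives ratio $O(\kappa)$. Without strong convexity, hardness is known for the clustering of affine subspaces \cite{lee}. To our knowledge, it was not known whether a ratio $o(\kappa)$ is possible for fixed $\kappa$, or how far extra modules and extra time can reduce the ratio. Our contributions are the following.
\begin{itemize}
\item \textit{First}, for quadratic losses and fixed $\kappa$, we give an algorithm and conditional lower bounds that nearly match in the ratio, the number of modules and the exponent of the running time. The algorithm also applies to general smooth and strongly convex losses.
\item \textit{Second}, for piecewise quadratic losses with $\kappa$ a small power of $K$, we show that $K^{1-\delta}$ efficiently computed modules cannot compete with the best two, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The exponent cannot be improved, because $K$ modules give zero gap.
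\item \textit{Finally}, we show that linear merging of modules removes this obstacle. A bank whose size is independent of $K$ and of the dimension is then found with polynomially many convex programs.
\end{itemize}

\section{System Model of Switching-Based Fine-Tuning}
A base station serves $K$ user equipments (UEs). A module is a vector $w\in\R^d$ of trainable parameters. UE $k$ has a loss $F_k:\R^d\to\R$ with minimizer $c_k$, and a weight $\rho_k$ proportional to its data volume, with $\sum_k\rho_k=1$. Write $f_k(w)=F_k(w)-F_k(c_k)$. A \emph{bank} $\mathcal B$ is a finite set of modules. Each UE subscribes to its best module, so the risk gap and its optimal value are
\begin{equation}\label{eq:gap}
\Phi(\mathcal B)=\sum_{k=1}^K\rho_k\min_{w\in\mathcal B}f_k(w),\qquad
\OPT_N=\min_{|\mathcal B|\le N}\Phi(\mathcal B).
\end{equation}
As in \cite{source,ding}, each UE is compared with its own optimum. The inference risk in \cite{source} averages the losses of all modules. By convexity, that average is never below the loss of the single mean module, so we charge each UE for the module it subscribes to, as in \cite{mansour}.

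An \emph{$(\alpha,M)$-algorithm} receives an instance and the number $N$. With probability at least $2/3$, it returns a bank of at most $M$ modules with $\Phi(\mathcal B)\le\alpha\,\OPT_N$. The algorithm sees all the losses. Our lower bounds therefore also hold when it must learn about them over unreliable links.

A \emph{quadratic instance} lists quadratic losses with rational coefficients, and the data volumes in unary. Its length is denoted by $|\mathcal I|$. For general losses, we measure the work of our algorithms by the number of loss evaluations and of convex programs, which are taken to be solved exactly.

\section{Approximation Performance Analysis}
We adopt the curvature condition of \cite{source}, without requiring second derivatives, and scale the strong convexity constant to one. It concerns the loss as a function of the module parameters, and does not cover the nonconvex problem of training both LoRA factors.

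\begin{assumption}\label{as:curv}
Each $F_k$ is $1$-strongly convex and has a $\kappa$-Lipschitz gradient, where $\kappa\ge1$ is an integer.
\end{assumption}

This assumption holds throughout. It implies
\begin{equation}\label{eq:basic}
\tfrac12\|w-c_k\|^2\le f_k(w)\le\tfrac\kappa2\|w-c_k\|^2,\qquad
\|\nabla f_k(w)\|^2\le2\kappa f_k(w).
\end{equation}
The lower bound on running time uses the randomized Gap-Exponential Time Hypothesis \cite{dinur,mr}, in its standard bounded-occurrence form. It implies $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

\begin{assumption}[Gap-ETH]\label{as:eth}
There are constants $\zeta\in(0,1)$ and $B\ge1$ with the following property. Consider 3-CNF formulas on $n$ variables, each occurring in at most $B$ clauses. No bounded-error algorithm with running time $O(2^{\zeta n})$ distinguishes the satisfiable formulas from those in which every assignment falsifies at least $\zeta n$ clauses.
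\end{assumption}

For fixed $\kappa$, $\beta\ge1$ and $t$, let $\alpha^*(\kappa,\beta,t)$ be the infimum of all $\alpha$ for which some $(\alpha,\beta N)$-algorithm runs in time $O(|\mathcal I|^t)$ on quadratic instances.

\begin{theorem}\label{th:main}
There are absolute constants $c,C,t_0>0$ such that, for all $\kappa,\beta\ge1$ and $t\ge t_0$,
\begin{equation}\label{eq:main}
c\,\kappa\left(\frac1t+\frac{e^{-\beta}}{(2\beta)^{C}}\right)
\le\alpha^*(\kappa,\beta,t)\le
1+C\kappa\left(\frac1t+e^{-\beta}\right).
\end{equation}
The upper bound is unconditional, and the lower bound holds under Assumption \ref{as:eth}.
\end{theorem}
\begin{proof}
The lower bound combines Theorems \ref{th:modules} and \ref{th:time} below. The upper bound is proved in Section \ref{sec:select}.
\end{proof}

\begin{theorem}\label{th:modules}
There is an absolute constant $C$ such that, for every fixed $\kappa,\beta\ge1$, quadratic instances admit no polynomial-time $(\kappa e^{-\beta}(2\beta)^{-C},\,\beta N)$-algorithm, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A deterministic algorithm of this kind would imply $\mathrm P=\mathrm{NP}$.
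\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\begin{theorem}\label{th:time}
Under Assumption \ref{as:eth}, there is a constant $c>0$ such that, for every fixed $\kappa,\beta,t\ge1$, quadratic instances admit no $(c\kappa/t,\,\beta N^{1+c})$-algorithm with running time $O(|\mathcal I|^t)$.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The two terms of \eqref{eq:main} show that neither resource replaces the other. With $O(N)$ modules, the best polynomial-time ratio is $\Theta(\kappa)$, so clustering the local optima and ignoring the curvature is optimal up to a constant. To reach a fixed ratio $\alpha>1$ as $\kappa$ grows, $\beta=\ln\kappa+O(1)$ is sufficient and $\beta\ge\ln\kappa-O(\ln\ln\kappa)$ is necessary. Even above this threshold, the exponent of the running time must be linear in $\kappa$.

The hard instances behind these results have large $N$. One may hope that a generous bank suffices when the UEs fall into only two groups. The next theorem excludes this once $\kappa$ may grow with $K$.

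\begin{theorem}\label{th:two}
Fix $\delta\in(0,1)$ and $A\ge1$. Consider instances with equal weights, $d\le\kappa\le K^\delta$, and losses
\begin{equation}\label{eq:hard}
f_k(w)=\tfrac12\|w-c_k\|^2+\tfrac{\kappa-1}{2}\dist(w,V_k)^2,\qquad c_k\in V_k,
\end{equation}
where each $V_k$ is a polytope given by rational linear inequalities. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither of the following exists:
\begin{itemize}
\item[(a)] a polynomial-time $((\ln K)^A,\,K^{1-\delta})$-algorithm for $N=2$;
\item[(b)] a polynomial-time $(\kappa^{1-\delta},\,K^{1-\delta})$-algorithm for $N\le\ln K$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

Two simple schemes are always available: $N$ modules with ratio $O(\kappa)$, and $K$ modules with zero gap. By part (b), an efficient algorithm cannot improve by a fixed power on both the ratio of the first and the size of the second. In the proof, every UE asks for a module that lies in a common polytope and correlates with a private random direction. A long vector of the polytope and its negative serve almost all UEs, whereas a short vector serves fewer than $d$ of them. Deciding whether the polytope has a long vector is hard.

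\section{Optimization on Module Selection and Module Merging}
Both algorithms start from a bank $\mathcal B_0$ of at most $N$ modules. It is a $10$-approximate solution of the weighted $k$-means problem on $c_1,\dots,c_K$, which can be found in polynomial time \cite{kmeans}. By \eqref{eq:basic},
\begin{equation}\label{eq:init}
\sum_k\rho_k\dist(c_k,\mathcal B_0)^2\le20\,\OPT_N,\qquad
\Phi(\mathcal B_0)\le10\kappa\,\OPT_N.
\end{equation}
For the analysis, fix an optimal bank $w_1^*,\dots,w_N^*$, and let $n(k)$ be the index of the module used by UE $k$.

\subsection{Module Selection for Model Switching}\label{sec:select}
Algorithm \ref{alg:select} lets small groups of UEs propose modules, and adds the proposals greedily. The greedy step is the one used for bicriteria $k$-means in \cite{hsu}. The proposals extend the sampled centroids of \cite{inaba}, and we analyze them by leave-one-out stability \cite{ssss}.

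\begin{algorithm}[h]
\caption{Greedy selection from small-group proposals}\label{alg:select}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} integers $t\ge1$ and $M\ge N$, and $\mathcal B=\mathcal B_0$.
\STATE For every $(k_0,\dots,k_t)\in[K]^{t+1}$, put the minimizer of $\kappa f_{k_0}+\sum_{i=1}^tf_{k_i}$ into a set $\mathcal C$.
\STATE \textbf{Repeat} $M-N$ times: add to $\mathcal B$ the element $w\in\mathcal C$ that minimizes $\Phi(\mathcal B\cup\{w\})$.
\STATE \textbf{Return:} $\mathcal B$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:select}
After computing $\mathcal B_0$, Algorithm \ref{alg:select} solves $K^{t+1}$ convex programs and evaluates each solution on each UE. Under Assumption \ref{as:curv}, its output satisfies
\begin{equation}
\Phi(\mathcal B)\le\left(1+\frac{4\kappa}{t}+10\kappa\,e^{1-M/N}\right)\OPT_N.
\end{equation}
\end{theorem}
\begin{proof}
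Fix $n$ such that the cluster $\{k:n(k)=n\}$ is nonempty. Draw $k_0,\dots,k_{t+1}$ independently from it, with probabilities proportional to $\rho_k$, and let $\bar f(w)=\E f_{k_0}(w)$. Let $\hat w$ minimize $G=\kappa f_{k_0}+\sum_{i=1}^{t+1}f_{k_i}$. For $i\ge1$, let $\hat w_i\in\mathcal C$ minimize $G-f_{k_i}$, and put $g_i=\nabla f_{k_i}(\hat w)$.

The function $G-f_{k_i}$ is $(\kappa+t)$-strongly convex and has gradient $-g_i$ at $\hat w$. Hence $\|\hat w_i-\hat w\|\le\|g_i\|/(\kappa+t)$. By smoothness and \eqref{eq:basic},
\[
f_{k_i}(\hat w_i)\le f_{k_i}(\hat w)+\frac{\|g_i\|^2}{\kappa+t}+\frac{\kappa\|g_i\|^2}{2(\kappa+t)^2}
\le\left(1+\frac{\kappa}{\kappa+t}\right)^2f_{k_i}(\hat w).
\]
Moreover, $\sum_{i\ge1}f_{k_i}(\hat w)\le G(\hat w)\le G(w_n^*)$, and $\E G(w_n^*)=(\kappa+t+1)\bar f(w_n^*)$. Since $k_i$ is independent of $\hat w_i$, averaging over $i$ gives, with $x=\kappa/t$,
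\[
\E\bar f(\hat w_1)\le\frac{(1+2x)^2}{1+x}\,\bar f(w_n^*)\le(1+4x)\bar f(w_n^*).
\]
Choosing one good proposal per cluster yields $\mathcal B^\circ\subseteq\mathcal C$ with $|\mathcal B^\circ|\le N$ and $\Phi(\mathcal B^\circ)\le(1+4\kappa/t)\OPT_N$.

For any bank $\mathcal B$, a comparison UE by UE shows that
\[
\sum_{w\in\mathcal B^\circ}\bigl[\Phi(\mathcal B)-\Phi(\mathcal B\cup\{w\})\bigr]\ge\Phi(\mathcal B)-\Phi(\mathcal B^\circ).
\]
Each greedy step therefore multiplies $(\Phi(\mathcal B)-\Phi(\mathcal B^\circ))_+$ by at most $1-1/N$. The claim follows from \eqref{eq:init}.
\end{proof}

On a quadratic instance each convex program is a linear system. We may assume $M<K$, since otherwise the local optima give zero gap. The running time is then $O(|\mathcal I|^{t+t_1})$ for an absolute constant $t_1$. Running the algorithm with parameter $\lceil t/2\rceil$ and $M=\lfloor\beta N\rfloor$ proves the upper bound in \eqref{eq:main}, with $t_0=2t_1+2$.

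\subsection{Module Merging with Polynomial Complexity}
Suppose now that each UE may use its own linear combination of the modules. A bank that spans a subspace $S$ then has the risk gap
\[
\Psi(S)=\sum_k\rho_k\min_{w\in S}f_k(w).
\]
Algorithm \ref{alg:merge} enlarges $S$ by one gradient at a time. It follows the idea of adaptive sampling for subspace approximation \cite{dv}; growing a shared subspace across tasks also appears in \cite{bbv}. Each step needs one scalar from every UE and one vector from a single UE.

\begin{algorithm}[h]
\caption{Growing a bank for module merging}\label{alg:merge}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} an integer $T$, and $S=\operatorname{span}\mathcal B_0$.
\FOR{$T$ steps, stopping early if $\Psi(S)=0$}
\STATE Every UE computes $w_k=\arg\min_{w\in S}f_k(w)$ and reports $f_k(w_k)$.
\STATE Draw $k$ with probability $\rho_kf_k(w_k)/\Psi(S)$, and add $g_k=\nabla f_k(w_k)$ to the spanning set of $S$.
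\ENDFOR
\STATE \textbf{Return:} the at most $N+T$ vectors that span $S$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:merge}
Let $\alpha>1$ and $T=\lceil264\,N\kappa\,\alpha/(\alpha-1)^2\rceil$. Under Assumption \ref{as:curv}, Algorithm \ref{alg:merge} reaches $\Psi(S)\le\alpha\,\OPT_N$ with probability at least $2/3$.
\end{theorem}
\begin{proof}
If $\OPT_N=0$, then $\Psi=0$ at the start, so assume $\OPT_N>0$. Let $r_n=\sum_{k:n(k)=n}\rho_k$ and
\[
R(S)=\sum_nr_n\dist(w_n^*,S)^2.
\]
By \eqref{eq:basic} and \eqref{eq:init}, initially
\[
R(S)\le2\sum_k\rho_k\bigl(\|w^*_{n(k)}-c_k\|^2+\dist(c_k,\mathcal B_0)^2\bigr)\le44\,\OPT_N.
\]

Consider one step, and put $e_k=(f_k(w_k)-f_k(w^*_{n(k)}))_+$. The gradient $g_k$ is orthogonal to $S$, so convexity gives $e_k\le|\langle g_k,w^*_{n(k)}\rangle|$. Adding $g_k$ lowers $\dist(w^*_{n(k)},S)^2$ by $\langle g_k,w^*_{n(k)}\rangle^2/\|g_k\|^2$, which is at least $e_k^2/(2\kappa f_k(w_k))$. No other distance increases. By two applications of the Cauchy--Schwarz inequality, the expected decrease of $R$ is at least
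\[
\frac{1}{2\kappa\Psi}\sum_nr_n\sum_{k:n(k)=n}\rho_ke_k^2
\ge\frac{(\sum_k\rho_ke_k)^2}{2\kappa N\Psi}
\ge\frac{(\Psi-\OPT_N)_+^2}{2\kappa N\Psi}.
\]
While $\Psi>\alpha\,\OPT_N$, this is at least $(\alpha-1)^2\OPT_N/(2\kappa N\alpha)$. Since $R\ge0$, the expected number of such steps is at most $88N\kappa\alpha/(\alpha-1)^2$. The value $\Psi$ never increases, so Markov's inequality completes the proof.
\end{proof}

For $N=2$ and $\alpha=2$, merging needs only $O(\kappa)$ modules, for any $K$ and $d$. Theorem \ref{th:two}(a) rules out such a guarantee for polynomial-time switching with any number of modules polynomial in $\kappa$ and $d$, because $\delta$ can be taken arbitrarily small.

\section{Conclusion}
We have studied how much of the benefit of model switching can be obtained efficiently for smooth and strongly convex losses. For quadratic losses with fixed condition number, the tradeoff between ratio, time and bank size is determined under Gap-ETH, up to constants and a polynomial factor in $\beta$. For piecewise quadratic losses with growing condition number, even two optimal modules cannot be approached with $K^{1-\delta}$ efficiently computed ones, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Linear merging avoids this worst-case barrier. We have not determined the exact polynomial factor in \eqref{eq:main}, whether Theorem \ref{th:two} holds for quadratic losses, or whether the bank size in Theorem \ref{th:merge} is optimal.

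\appendices
\section{Proof of Theorem \ref{th:modules}}
All three reductions use equal weights and losses of the form \eqref{eq:hard}, with $V_k$ closed and convex. The function $\frac12\dist(\cdot,V_k)^2$ is convex with a $1$-Lipschitz gradient. Hence these losses satisfy Assumption \ref{as:curv} and have minimum zero at $c_k$. Since $c_k\in V_k$,
\begin{equation}\label{eq:far}
f_k(w)\ge\tfrac\kappa2\dist(w,V_k)^2.
\end{equation}
They are quadratic when $V_k$ is an affine subspace. For a nonempty set $J$ of coordinates, let $\mathsf A(J)$ be the affine subspace of vectors that vanish outside $J$ and whose entries sum to one.

\begin{lemma}\label{le:max}
If a largest coordinate of $w$ has its index outside $J$, then $\dist(w,\mathsf A(J))^2\ge1/(2|J|^2)$.
\end{lemma}
\begin{proof}
Let $j\notin J$ be that index, and let $v\in\mathsf A(J)$. Some $i\in J$ has $v_i\ge1/|J|$, while $v_j=0$ and $w_j\ge w_i$. Thus $(v_i-w_i)+(w_j-v_j)\ge1/|J|$, and the claim follows from the Cauchy--Schwarz inequality.
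\end{proof}

A \emph{label cover} instance consists of a bipartite multigraph $(U,W,E)$ without isolated vertices, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. The value of the instance is the largest fraction of edges satisfied by a labeling.

\begin{fact}\label{fa:lc}
It is NP-hard to distinguish value $1$ from value at most $\eta$ in each of the following settings.
\begin{itemize}
\item[(i)] The number $\eta\in(0,1/2]$ is fixed, the graph is biregular, and $|\Sigma|\le\eta^{-C_1}$ for an absolute constant $C_1$ \cite{almss,raz}.
\item[(ii)] The numbers $|E|$ and $|\Sigma|$ are at most $n$, and $\eta=(\ln n)^{-b}$ for any fixed $b>0$ \cite{mraz,ds}.
\end{itemize}
\end{fact}

The covering system below is that of Feige \cite{feige}, in the two-prover form of \cite{mosh}. What we need in addition is that every element lie in only polynomially many sets as a function of $\beta$, so that Lemma \ref{le:max} loses little.

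\emph{Construction.} Let $q=\lceil4\beta\rceil$, and take an instance from Fact \ref{fa:lc}(i) with $\eta=q^{-9}$. The coordinates are the pairs in $U\times\Sigma$, and $N=|U|$. There is one UE for each tuple $k=(v,e_1,\dots,e_q,x)$, where $v\in W$, the $e_i=(u_i,v)$ are edges at $v$ with repetition allowed, and $x$ is a map from $\Sigma$ to $[q]$. For fixed $\beta$ there are polynomially many UEs. Put
\[
J_k=\{(u_i,a):\ i\in[q],\ x(\pi_{e_i}(a))=i\},\qquad|J_k|\le\Delta:=q|\Sigma|.
\]
Use \eqref{eq:hard} with $V_k=\mathsf A(J_k)$, and with $c_k$ the uniform probability vector on $J_k$. If some $J_k$ is empty, reject; the next paragraph shows that this cannot happen at value $1$.

\emph{Value $1$.} Let $\ell$ satisfy every edge. Take as modules the $N$ standard basis vectors indexed by $(u,\ell(u))$. For a UE $k$, the index $i=x(\ell(v))$ satisfies $(u_i,\ell(u_i))\in J_k$. The corresponding module lies in $V_k$ and is within distance $1$ of $c_k$. Hence $\OPT_N\le1/2$.

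\emph{Value at most $\eta$.} Take any bank of at most $\beta N$ modules. For each module choose the index $(u,a)$ of a largest coordinate, and put $a$ into a list $L_u$. The average list size is at most $\beta$. Call UE $k$ \emph{uncovered} if no chosen index belongs to $J_k$.

Choose a UE uniformly. By biregularity, each $u_i$ is uniform on $U$, and the $e_i$ are independent given $v$. Let $\mathcal G$ be the event that the sets $\pi_{e_i}(L_{u_i})$ are pairwise disjoint. By Markov's inequality, some $L_{u_i}$ has more than $q^3$ elements with probability at most $\beta/q^2\le1/(4q)$.

Let $p$ be the probability that $L_{u_1}$ and $L_{u_2}$ have at most $q^3$ elements each and that their projections meet. Label each $u$ by a random element of $L_u$. Independently, label each $v$ by choosing a random edge at $v$ and projecting a random element of the list at its other end. Use an arbitrary label when a list is empty. This satisfies an expected fraction at least $p/q^6$ of the edges, so $p\le q^6\eta=q^{-3}$. A union bound over the pairs gives
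\[
\Pr(\mathcal G)\ge1-\frac1{4q}-\frac1{2q}\ge1-\frac1q.
\]

Let $X=\sum_i|L_{u_i}|$, so that $\E X\le q\beta$. Given edges for which $\mathcal G$ holds, the UE is uncovered exactly when $x$ avoids one prescribed value at each of at most $X$ distinct labels. By Jensen's inequality, the uncovered fraction is at least
\[
\Pr(\mathcal G)\left(1-\frac1q\right)^{\E[X\mid\mathcal G]}
\ge\frac34\exp\left(-\frac{\beta}{(1-1/q)^2}\right)
\ge\frac34e^{-\beta-1}\ge\frac{e^{-\beta}}4.
\]
Here we used $\ln(1-1/q)\ge-1/(q-1)$, and $(1-1/q)^{-2}\le1+4/q$ for $q\ge4$.

By Lemma \ref{le:max} and \eqref{eq:far}, an uncovered UE has loss at least $\kappa/(4\Delta^2)$ at every module. Hence $\Phi\ge\kappa e^{-\beta}/(16\Delta^2)$. An algorithm with ratio below $\kappa e^{-\beta}/(8\Delta^2)$ would therefore distinguish the two cases. Since $\Delta\le q^{1+9C_1}$ and $q\le(2\beta)^3$, the theorem follows. \qed

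\section{Proof of Theorem \ref{th:time}}
The reduction masks an assignment with random signs and then takes a random product, in the spirit of \cite{fk}. Let $Q$ be a positive integer, chosen at the end. After halving $\zeta$ and adding fewer than $Q$ unused variables, we may assume that the formula in Assumption \ref{as:eth} has $n=Qh$ variables. We also assume that the variables within each clause are distinct. All asymptotic statements are for $n\to\infty$ with $Q$ fixed.

\emph{A hypergraph.} The vertex set is $[n]\times\{1,2\}\times\{\pm1\}$. There are two kinds of edges. The first are the pairs $\{(i,j,+1),(i,j,-1)\}$. For the second, take a clause, its falsifying assignment $\bar y$, and any signs $s_i$ for its variables. The edge consists of $(i,1,s_i)$ and $(i,2,s_i\bar y_i)$ for all variables $i$ of the clause. There are at most $10Bn$ edges, each with at most six vertices. A vertex set is \emph{independent} if it contains no edge.

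If $y\in\{\pm1\}^n$ satisfies the formula, then for every $s\in\{\pm1\}^n$ the set
\[
I(y,s)=\{(i,1,s_i),\ (i,2,s_iy_i):\ i\in[n]\}
\]
is independent. Conversely, an independent set has at most one vertex from each pair, so its size is $2n-j$ for some $j\ge0$. At least $n-j$ variables then have two vertices in it. Assign to each of them the product of its two signs. No clause on these variables is falsified, so any completion falsifies at most $Bj$ clauses. In the negative case, every independent set thus contains at most a fraction $(1-\gamma)/2$ of the vertices, where $\gamma=\zeta/(2B)$.

\emph{Construction.} Split $[n]$ into $h$ blocks of size $Q$. Let $K=2^{3h}$ and $N=3h2^h$. Independently for each UE $k$, form a set $T_k$ by choosing, for each block, one of its $4Q$ vertices uniformly. A module $w$ has a part $w_e\in\R^e$ for every edge $e$. Use \eqref{eq:hard} with
\[
V_k=\prod_e\mathsf A(e\setminus T_k),
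\]
and with $c_k$ any zero-one vector in $V_k$. Every edge has two vertices belonging to the same variable, so $e\setminus T_k$ is nonempty.

\emph{Satisfiable case.} For uniform $s$, we have $T_k\subseteq I(y,s)$ with probability $2^{-h}$. Since $K(1-2^{-h})^N<1$, there are $N$ sets of the form $I(y,s)$ such that every $T_k$ lies in one of them. For each of these sets $I$, define a zero-one module by placing in each part $w_e$ a single one, at a vertex outside $I$. This module lies in $V_k$ whenever $T_k\subseteq I$, and each part contributes at most $2$ to $\|w-c_k\|^2$. Hence $\OPT_N\le10Bn$.

\emph{Negative case.} Say that a set $I$ \emph{serves} UE $k$ if $|T_k\cap I|\ge(1-\varepsilon)h$. For a fixed independent $I$, the count $|T_k\cap I|$ is a sum of $h$ independent indicators whose average mean is at most $(1-\gamma)/2$. By the Chernoff--Hoeffding bound, $I$ serves $k$ with probability at most
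\[
\exp\Bigl(-h\,\mathrm{KL}\bigl(1-\varepsilon\,\big\|\,\tfrac{1-\gamma}2\bigr)\Bigr).
\]
As $\varepsilon\to0$, the divergence tends to $\ln\frac{2}{1-\gamma}>(1+\gamma)\ln2$. Fix $\varepsilon\in(0,1/2)$, depending only on $\gamma$, for which the probability is at most $2^{-(1+\gamma)h}$.

Let $\mu=K2^{-(1+\gamma)h}\ge2^h$. A fixed independent set serves more than $2\mu$ UEs with probability at most $e^{-\mu/3}$. There are at most $2^{4n}$ such sets, so with probability $1-o(1)$ none of them does.

Given a module $w$, choose in each edge $e$ a vertex at which $w_e$ is largest. The vertices that are never chosen form an independent set $I(w)$. Each vertex of $T_k\setminus I(w)$ was chosen by some edge, and distinct vertices were chosen by distinct edges. Lemma \ref{le:max} gives
\[
\dist(w,V_k)^2\ge|T_k\setminus I(w)|/72.
\]
For a bank of at most $\beta N^{1+\gamma/2}$ modules, the sets $I(w)$ together serve at most $2\mu\beta N^{1+\gamma/2}=o(K)$ UEs. By \eqref{eq:far}, every such bank has $\Phi\ge\kappa\varepsilon h/288$.

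\emph{Running time.} An algorithm with ratio below $\kappa\varepsilon/(2880BQ)$ distinguishes the two cases. The instance has length at most $2^{4h}$ for large $n$. Building it, running the algorithm and evaluating its output take time $O(2^{C_2th})$ for an absolute constant $C_2$. The choice $Q=\lceil C_2t/\zeta\rceil$ contradicts Assumption \ref{as:eth}. This proves the theorem, with $c$ depending only on $\zeta$ and $B$. \qed

\section{Proof of Theorem \ref{th:two}}
The hardness of maximizing a Euclidean norm over a polytope goes back at least to \cite{brieden}. We derive the version we need from label cover, and then turn it into a statement about banks.

\emph{Parameters.} Write $L=\ln n$, and let $b=A+1$. Take an instance from Fact \ref{fa:lc}(ii) with $\eta=L^{-2b-3}$. By repeating all edges equally often, assume that $m=|E|$ lies in $[n,2n]$. Put
\[
\theta=\lceil\sqrt m\,L^{-b}\rceil,\qquad\vartheta=\theta/\sqrt m=O(L^{-b}).
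\]
For part (a), let $\kappa=n^7$ and $h=1$. For part (b), let $\kappa=n^{\lceil7/\delta\rceil}$, and let $h$ be the least integer with $\vartheta^h\le1/\kappa$, so that $h=O(L/\ln L)$. In both cases set
\[
N=2h,\qquad K=\kappa^{\lceil1/\delta\rceil},\qquad D=hm|\Sigma|.
\]
Then $\kappa\le K^\delta$ and $\ln K=O(L)$. For large $n$ we also have $N\le L\le\ln K$.

\emph{A polytope with a norm gap.} Let $P_0$ consist of all families of nonnegative vectors $p_u,p_v\in\R^\Sigma$, for $u\in U$ and $v\in W$, such that
\[
\sum_ap_u(a)\le1,\qquad p_v(a')=\sum_{a:\pi_e(a)=a'}p_u(a)\quad\text{for all }e=(u,v)\text{ and }a'\in\Sigma.
\]
It contains the origin. Define $X(p)\in\R^{E\times\Sigma}$ by $X(p)_{e,a'}=p_v(a')$ for $e=(u,v)$. Then
\[
\|X(p)\|^2=\sum_{e=(u,v)}\sum_ap_u(a)\,p_v(\pi_e(a)).
\]
Complete each $p_u$ and $p_v$ to a probability vector, and draw the labels independently. The right side is at most the expected number of satisfied edges. At value at most $\eta$, we therefore have $\|X(p)\|^2\le\eta m$ on all of $P_0$. At value $1$, a satisfying labeling gives a zero-one point $p^*\in P_0$ for which $X(p^*)$ has exactly $m$ ones.

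\emph{Construction.} A module is $w=(p^1,\dots,p^{2h},z)$ with $z\in\R^D$. Its dimension satisfies $D\le d\le6hn^2\le n^3$. Let $P$ be the polytope defined by $p^j\in P_0$ for all $j$, together with
\[
\|z-Z\|_\infty\le\theta/D,\qquad
Z=\bigl(X(p^1)-X(p^2),\ \dots,\ X(p^{2h-1})-X(p^{2h})\bigr).
\]
Draw $s_1,\dots,s_K$ independently and uniformly from $\{\pm1\}^D$, and let
\[
V_k=\{w\in P:\ \langle s_k,z\rangle\ge\theta\}.
\]
Let $c_k\in V_k$ be the point with all $p^j=0$ and $z=\theta s_k/D$. The instance has polynomial size, and its losses can be evaluated in polynomial time by convex quadratic programming.

\emph{Value $1$.} For each $j\in[2h]$, take the module with $p^j=p^*$, all other blocks zero, and $z=Z$. For a fixed UE, the $2h$ values of $\langle s_k,z\rangle$ are $\pm Y_1,\dots,\pm Y_h$, where the $Y_i$ are independent sums of $m$ random signs. Such a sum has at most $\theta$ possible values in $(-\theta,\theta)$, each of probability at most $1/\sqrt m$. Hence some module lies in $V_k$, except with probability at most $\vartheta^h$.

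In the exceptional case, take a module with $\langle s_k,z\rangle\ge0$. Adding $\theta s_k/D$ to $z$ moves it into $V_k$, so its distance from $V_k$ is at most $\theta/\sqrt D$. All coordinates of the modules and of $c_k$ lie in $[-1,1]$. By Markov's inequality, with probability at least $0.9$,
\begin{equation}\label{eq:yes}
\OPT_N\le2d+5\kappa\vartheta^h\theta^2/D.
\end{equation}

\emph{Value at most $\eta$.} Let $\tau=\sqrt{8\ln K}$. A sum $Y$ of $D$ random signs satisfies $\E e^{Y^2/(4D)}\le\sqrt2$. For a fixed set $I$ of $D$ UEs, the coordinates of $\sum_{k\in I}s_k$ are $D$ independent sums of this kind. Hence
\[
\Pr\Bigl(\Bigl\|\sum_{k\in I}s_k\Bigr\|\ge D\tau\Bigr)\le2^{D/2}e^{-D\tau^2/4}=2^{D/2}K^{-2D}.
\]
There are at most $K^D$ such sets. With probability $1-o(1)$, therefore,
\begin{equation}\label{eq:spread}
\Bigl\|\sum_{k\in I}s_k\Bigr\|<D\tau\quad\text{for every }I\subseteq[K]\text{ with }|I|=D.
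\end{equation}

Assume \eqref{eq:spread}. Say that a module $w\in\R^d$ \emph{serves} UE $k$ if $\dist(w,V_k)\le\theta/(2\sqrt D)$. The vectors $X(p^j)$ are nonnegative, so every point of $P$ has $\|z\|\le\sqrt{2h\eta m}+\theta/\sqrt D$. If $w$ serves at least one UE, its component $z$ thus satisfies
\[
\tau\|z\|\le\tau\sqrt{2h\eta m}+\frac{3\tau\theta}{2\sqrt D}
=O\left(\frac{\theta}{\sqrt L}\right)\le\frac\theta2
\]
for large $n$. For every UE $k$ that it serves,
\[
\langle s_k,z\rangle\ge\theta-\sqrt D\cdot\frac{\theta}{2\sqrt D}=\frac\theta2\ge\tau\|z\|,
\]
and in particular $z\ne0$. Summing this over $D$ served UEs would contradict \eqref{eq:spread}. Each module therefore serves fewer than $D$ UEs.

Since $2D\le\kappa\le K^\delta$, a bank of at most $K^{1-\delta}$ modules leaves at least half of the UEs unserved. By \eqref{eq:far}, every such bank has
\begin{equation}\label{eq:no}
\Phi\ge\kappa\theta^2/(16D).
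\end{equation}

\emph{The gap.} The right side of \eqref{eq:yes}, divided by that of \eqref{eq:no}, is at most
\[
32n^6/\kappa+80\vartheta^h.
\]
In part (a) this is $O(L^{-A-1})$, which is below $(\ln K)^{-A}$ for large $n$. In part (b) it is at most $112n^6/\kappa$, which is below $\kappa^{-(1-\delta)}$ because $\kappa^\delta\ge n^7$.

Run the supposed algorithm, and accept if it returns a bank of at most $K^{1-\delta}$ modules that violates \eqref{eq:no}. This accepts with probability at least $0.6$ at value $1$, and with probability $o(1)$ at value at most $\eta$. By Fact \ref{fa:lc}(ii), $\mathrm{NP}\subseteq\mathrm{BPP}$. \qed

\end{document}
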